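# On the Sample Complexity of Generalized Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized boosting, the class of weak hypotheses changes with the layers built so far. Suggala, Liu and Ravikumar bound its risk using only the complexity of each layer's class, and they give every layer a fresh batch of data to simplify the analysis. We show that the cost of this sample splitting cannot be avoided.

We consider binary classification with the logistic loss, at a fixed target accuracy. Each class has Rademacher complexity at most $\sqrt{d/m}$ on $m$ points. It also satisfies a population weak learning condition with edge $\beta$ and additive error a small constant times $\beta$. We prove that the worst-case sample complexity is $\Theta(d/\beta^4)$, and that sample splitting attains it. The lower bound uses one fixed, known class of residual blocks. It holds for every learner that predicts by some function of its blocks' outputs, including end-to-end training with unlimited computation.

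If the classes are nested, as with dense connections, and the complexity bound holds on all point sets, then an inefficient learner needs only $\tilde O(d/\beta^2)$ samples. This is optimal up to logarithms.

## 1 Introduction

Additive boosting combines hypotheses from a fixed class. Convex combinations do not increase Rademacher complexity, so the same training set can serve every round [12, 16]. The generalized boosting of Suggala, Liu and Ravikumar [19] lets the class $\mathcal G_t$ of round $t$ depend on the earlier representations $\phi_0,\dots,\phi_{t-1}$. The choice $\mathcal G_t=\mathcal G\circ\phi_{t-1}$ gives layer-by-layer training of residual networks. Their DenseCompBoost algorithm uses nested classes, $\mathcal G_{t-1}\subseteq\mathcal G_t$.

Their main theorem [19, Theorem 4.1] is *modular*: it needs only a weak learning condition and the Rademacher complexity of each $\mathcal G_t$. It is proved for a variant that divides the data among the $T$ rounds. One might hope to remove the resulting factor of $T$, or to reduce it to $\sqrt T$ as for adaptive statistical queries [2].

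In this work, we determine how much data a modular guarantee requires. We take the logistic loss, a fixed target accuracy, and classes of complexity $\sqrt{d/m}$. We assume a population weak learning condition with edge $\beta$ and additive error $\alpha\beta$, for a small constant $\alpha$.

Our main contribution is a lower bound for classes of the form $\mathcal G\circ\phi_{t-1}$. With $n$ samples, every learner has worst-case classification error at least

$$\tfrac12-O\big(\beta^2\sqrt{n/d}\big),$$

although the Bayes error is close to zero. The depth can be any prescribed number. The learner may inspect all possible future layers, and may combine its blocks' outputs by any function. Sample splitting succeeds with $O(d/\beta^4)$ samples, so it is optimal up to a constant depending on $\alpha$.

Our second contribution shows that nested classes escape this bound. If their complexity is bounded on all point sets, a search over networks succeeds with $\tilde O(d/\beta^2)$ samples. Dense connections were proposed in [19] to repair the mistakes of early layers. Our results show that they also improve the worst-case sample complexity.

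**Related Work.** For a fixed class of VC dimension $d$, Larsen and Ritzert [13] showed that weak-to-strong learning takes $\Theta(d/\beta^2)$ samples at constant accuracy. Recent work treats the agnostic case [4] and simple base classes [5]. Bounds for layered boosting often control the whole unrolled class [8, 10, 14]. Fathollah Pour and Ashtiani [7] showed that composing two small classes can give unbounded covering numbers. That obstructs uniform convergence, but gives no lower bound on learning under a weak learning condition. We know of no earlier sample lower bound for boosting that is superquadratic in $1/\beta$.

Our proof borrows two ideas. The first is fingerprinting: an accurate high-dimensional estimate correlates with the examples used to compute it [3, 6]. The closest result is that of Attias et al. [1], who show that an $\varepsilon$-accurate learner for convex optimization memorizes $\Omega(1/\varepsilon^2)$ examples. The second idea, due to Hardt and Ullman [9] and Steinke and Ullman [18], is to exclude the identified examples from later queries.

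Those interactive attacks rely on an analyst who knows the distribution and whose future queries are hidden. Our learner can evaluate every future layer on its data, so an exclusion rule that consults the distribution could reveal it. The new ingredient is a rule by which examples exclude themselves, using only their own coordinates, while weak learning still holds at every network. Our upper bound uses classical chaining and an inequality of Srebro, Sridharan and Tewari [17].

## 2 Preliminaries

**Notation.** Let $(X,Y)\sim P$ with $Y\in\{\pm1\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P^X)$. Let $\sigma(z)=1/(1+e^{-z})$ and $R(f)=\mathbb E\log(1+e^{-Yf(X)})$. The negative functional gradient of $R$ is

$$r_f(x)=\mathbb E[Y\sigma(-Yf(x))\mid X=x]=P(Y=1\mid x)-\sigma(f(x)).$$

Let $\mathrm{err}$ denote classification error and $\mathrm{err}^*$ the Bayes error. We use two standard inequalities:

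$$R(f+h)\le R(f)-\langle h,r_f\rangle+\tfrac18\|h\|^2,\qquad \mathrm{err}(\operatorname{sign}f)-\mathrm{err}^*\le2\|r_f\|.\tag{1}$$

We adopt the usual measurability conventions and assume that empirical maximizers exist.

**Architectures and Learners.** An *architecture* of depth $T$ is defined recursively from the empty network. To each network $\pi$ of depth less than $T$, it assigns an indexed class $\mathcal G(\pi)$ of *blocks* $g:\mathcal X\to[-1,1]$. Appending $(\eta,g)$, with $\eta\ne0$ and $g\in\mathcal G(\pi)$, gives a network one layer deeper. The score of $\pi$ is $f_\pi=\sum_t\eta_tg_t$, and we write $r_\pi=r_{f_\pi}$. This is the framework of [19] seen through a fixed linear predictor $W$. The architecture is *nested* if $\mathcal G(\pi)\subseteq\mathcal G(\pi')$ whenever $\pi'$ extends $\pi$.

A *learner* knows the architecture and sees $n$ independent examples. It outputs a network with blocks $g_1,\dots,g_t$ and a classifier $F(g_1(x),\dots,g_t(x))$, where $F$ is arbitrary. It may be randomized. Our upper bounds use only the classifier $\operatorname{sign}f_\pi$.

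**Assumptions.** Throughout, $d\ge1$, $0<\alpha\le1/20$ and $0<\beta\le\alpha/100$. We set $\gamma=\alpha\beta$.

**Definition 2.1.** *Each condition below is required for every network $\pi$ of depth less than $T$.*

- **(W)** $\sup_{g\in\mathcal G(\pi)}\langle g,r_\pi\rangle\ge\beta\|r_\pi\|-\alpha\beta$.
- **(R)** *For all $m$, $\ \mathbb E\sup_{g\in\mathcal G(\pi)}\frac1m\sum_{i\le m}\rho_ig(X_i)\le\sqrt{d/m}$. Here the $X_i\sim P^X$ and the uniform signs $\rho_i$ are independent.*
- **(R⁺)** *The bound in (R) holds for every fixed $x_1,\dots,x_m$.*

Condition (R) uses the complexity measure of [19]. Condition (W) is the population form of their weak learning condition, with $B=1$ and $\epsilon=\alpha\beta$. Their proof also passes to the population form [19, Lemma E.2].

Requiring their condition on every labelled dataset would conflict with small complexity. At $f=0$ it gives $\sup_g\frac1m\sum_iy_ig(x_i)\ge\beta B-2\epsilon$ for all labels. Averaging over the labels, the Rademacher complexity would be at least $\beta B-2\epsilon$ for every $m$.

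## 3 A Hard Architecture

Fix $n$ and $T$, and put

$$a=\frac{9\beta}{\alpha},\qquad b=\frac{\sqrt d}{10},\qquad \sqrt\tau=\frac{a^2}{18\,b\,n\sqrt T},\qquad \Gamma=\tau\mathbb Z\cap[-1,1].$$

Then $a\le0.09<b$ and $\tau\le a/6$. The integer $M$ below is taken sufficiently large in terms of these parameters.

**Slots.** A *history* of length $t$ is a list $(c^1,w_1,\dots,c^t,w_t)$ with $c^s\in\Gamma^{s-1}$ and $w_s\in\{\pm1\}^{M_s}$. We call $w_s$ the *weights* of layer $s$ and $c^s$ its *declaration*. A *slot* of depth $t\le T$ is a history of length $t-1$ followed by a declaration $c^t$. Let $V_t$ be the finite set of these slots, and define recursively $M_t=M|V_t|$. On $\mathbb R^{M_t}$ we use the normalized product $z\cdot z'=M_t^{-1}\sum_jz_jz'_j$ and its norm $|z|$. In particular $|w_t|=1$.

**Blocks.** An input $x$ consists of numbers $\omega_1,\dots,\omega_T$ and a vector $z_v\in\mathbb R^{M_t}$ for every $t\le T$ and $v\in V_t$. After a history $h$ of length $t-1$, the available blocks are

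$$g_{v,w}(x)=\tanh\big(\omega_t+[\,w\cdot\Pi z_v\,]_a\big),\qquad v=(h,c),\quad c\in\Gamma^{t-1},\quad w\in\{\pm1\}^{M_t}.$$

Here $\Pi$ projects onto the ball $|z|\le4b$, and $[\cdot]_a$ clips to $[-a,a]$. Choosing this block extends the history to $(h,c,w)$.

**Gates.** Let $\psi(z)=\min\{1,(3-|z|)_+\}$. A slot $v=(c^1,w_1,\dots,w_{t-1},c^t)$ has ancestors $v_s=(c^1,w_1,\dots,c^s)$ for $s<t$. Its *gate* is

$$\lambda_v(x,y)=\min_{s<t}\ \psi\!\left(\frac{y\,w_s\cdot z_{v_s}-\lambda_{v_s}(x,y)\,c^t_s}{\tau}\right),\tag{2}$$

where the empty minimum is $1$. The gate is a known function of the example.

**Distributions.** Give each slot $v\in V_t$ a hidden *key* $\theta_v\in\mathbb R^{M_t}$. To sample from $P_\theta$, draw a uniform label $Y$ and independent standard Gaussians $\omega_t$ and $\xi_v$. Then set, in order of depth,

$$Z_v=Y\,(a\lambda_v\theta_v+b\,\xi_v).\tag{3}$$

Call $\theta$ *regular* if $|\theta_v|\le2$ and $\operatorname{sign}(\theta_v)\cdot\theta_v\ge1/2$ for all $v$.

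Informally, the entry $c^t_s$ is a claim about the true signal $a\,w_s\cdot\theta_{v_s}$ of layer $s$. An example carries the next key only if its own past values agree with all these claims.

### 3.1 Compositional Form

**Proposition 3.1.** *This architecture has the form $\mathcal G_t=\mathcal G\circ\phi_{t-1}$ for one finite class $\mathcal G$, with $W$ reading the first coordinate.*

*Proof.* Use representations $(f,x,k)$, where $k$ has one coordinate for each nonempty history. Start from $\phi_0(x)=(0,x,0)$. An element of $\mathcal G$ is indexed by a list $(c^t,w_t)_{t\le T}$.

Suppose the support of $k$ is the set of nonempty prefixes of a history $h$ of length $t-1<T$. Then the element maps $(f,x,k)$ to

$$\big(g_{(h,c^t),w_t}(x),\ 0,\ \iota\,\mathbf e_{(h,c^t,w_t)}\big),$$

where $\iota>0$ and $\mathbf e$ denotes a coordinate vector. Otherwise it outputs zero. Since $\eta_t\ne0$, the support of $k$ records the history after every residual update. ∎

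The recording coordinates do not depend on $x$. With $H$ histories, they add at most $\iota\sqrt{2\log H/m}$ to the vector-valued complexity used in [19], and $\iota$ can be arbitrarily small.

## 4 Sample Complexity Bounds

**Theorem 4.1 (Lower Bound).** *Let $n,T\ge1$, and take the architecture of Section 3 with $M$ large enough.*

1. *For every regular $\theta$, conditions (W) and (R) hold for $P_\theta$, and $\mathrm{err}^*\le1/100$.*
2. *For every learner there is a regular $\theta$ such that, with $n$ samples from $P_\theta$,*

$$\mathbb E\,\mathrm{err}\ \ge\ \frac12-810\Big(\frac\beta\alpha\Big)^2\sqrt{\frac nd}.$$

3. *Condition (R⁺) also holds if $d\ge C(\beta/\alpha)^2\,T\log(ndT/\beta)$, where $C$ is an absolute constant.*

*Proof Sketch.* A truthful declaration opens the gate for almost the whole population, which gives (W).

By fingerprinting, a layer with true signal $e_t$ gives atypical values to at least about $de_t^2/a^4$ training examples. No later declaration agrees with both those examples and a fresh test example. So each training example helps at most one layer that is useful at test time, and $\sum e_t^2\lesssim a^4n/d$ over such layers. The block outputs reveal the label only through a Gaussian shift of this squared length. The full proof is in Appendix A. □

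**Remarks.**

- The bound does not depend on $T$. It covers every update routine, learning rate schedule and way of reusing data.
- The predictor must be a function of the block outputs. This restriction matters, since the hard distributions are nearly linearly separable in the raw input.
- The construction is a worst case in very high dimension. It limits what (W) and (R) imply, and particular networks may admit better bounds.

A standard descent argument gives the matching upper bound.

**Proposition 4.2 (Sample Splitting).** *Assume (W), (R) and $T\ge T_0:=\lceil\gamma^{-2}\rceil$. Run the gradient greedy update of [19] for $T_0$ rounds, with fixed $W$, learning rate $2\gamma$, and $\lceil64d/\gamma^2\rceil$ fresh samples per round. Then a uniformly random iterate among $f_0,\dots,f_{T_0-1}$ has expected excess error at most $4\alpha$.*

We next consider nested classes. Put $J=\lceil\log_2(2/\gamma)\rceil$ and $Q=16J^2/\gamma^2$.

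**Theorem 4.3 (Nested Classes).** *Let the architecture be nested, satisfy (R⁺), and have depth $T\ge Q$. There is a learner, not necessarily efficient, that uses*

$$O\big(\alpha^{-6}\,d\,\beta^{-2}\log^6(d/\gamma)\big)$$

*samples and has expected excess error at most $5\alpha$ for every $P$ satisfying (W).*

*Proof Sketch.* Nesting lets us add the difference of two blocks. By chaining, some difference of norm about $2^{-j}$ has edge $\tilde\Omega(\beta)$. It lowers the risk by $\tilde\Omega(4^j\beta^2)$, and it can be described using $\tilde O(4^jd)$ examples and bits. The cost per unit of risk is therefore $\tilde O(d/\beta^2)$ at every scale. The learner lists all networks within this budget and selects one on held-out data. See Appendix C. □

Define the sample complexity of a collection of architectures as the least $n$ for which each has a learner with expected excess error at most $5\alpha$ on all admissible distributions.

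**Corollary 4.4.** *Fix $\alpha$, and let constants depend on it.*

1. *Under (W) and (R), for every depth $T\ge T_0$, the sample complexity is $\Theta(d/\beta^4)$.*
2. *Assume (W) and (R⁺), with $T=\lceil Q\rceil$ and $d\ge C_\alpha\log^3(1/\beta)$. The sample complexity is $\Theta(d/\beta^4)$ for architectures of the form $\mathcal G\circ\phi_{t-1}$, and $\tilde\Theta(d/\beta^2)$ for nested architectures.*

## 5 Conclusion

At fixed accuracy and under modular Rademacher assumptions, evolving classes raise the worst-case cost of boosting from about $d/\beta^2$ to $d/\beta^4$ samples. The sample splitting of [19] is therefore optimal, while nested classes satisfying (R⁺) recover the smaller cost up to logarithms. We have not determined the sharp dependence on the accuracy, or the answer for classes of bounded VC dimension. We also do not know whether a greedy algorithm can attain Theorem 4.3.

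## A Proof of Theorem 4.1

Here $o(1)$ refers to $M\to\infty$ with the other parameters fixed. Every such term is uniform over networks, regular keys, learners and the number $m$ in (R). The standard tools we use are stated in Appendix E.

Along a history with slots $v_1,v_2,\dots$, write $\lambda_s=\lambda_{v_s}(X,Y)$ and

$$e_s=a\,w_s\cdot\theta_{v_s},\qquad \nu_s=b\,w_s\cdot\xi_{v_s},\qquad u_s=Y\,w_s\cdot Z_{v_s}=\lambda_se_s+\nu_s.$$

Then (2) becomes

$$\lambda_t=\min_{s<t}\psi\big((\lambda_s(e_s-c^t_s)+\nu_s)/\tau\big).\tag{4}$$

The maps $\Pi$ and $[\cdot]_a$ are odd, and each multiplies its argument by a number in $[0,1]$. Hence

$$g_t(X)=\tanh(\omega_t+Y\tilde u_t),\qquad \tilde u_t=[\,w_t\cdot\Pi(YZ_{v_t})\,]_a,\qquad|\tilde u_t|\le|u_t|.\tag{5}$$

For a fixed history, $\lambda_t$, $u_t$ and $\tilde u_t$ depend only on the keys and the noises $\xi$. Also $\nu_s\sim N(0,b^2/M_s)$, and $|e_s|\le1$ for regular keys.

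### A.1 Intermediate Results

**Lemma A.1.** *For regular $\theta$ and large $M$, condition (W) holds and $\mathrm{err}^*\le1/100$.*

*Proof.* Fix a network $\pi$ of depth $t-1$. Choose $c^t_s\in\Gamma$ within $\tau$ of $e_s$ for each $s<t$, and take $w_t=\operatorname{sign}\theta_{v_t}$.

With probability $1-o(1)$, we have $|\xi_{v_t}|\le2$ and $|\nu_s|\le\tau$ for all $s\le t$. On this event, (4) gives $\lambda_t=1$. Moreover $|Z_{v_t}|\le4b$ and $u_t\ge a/2-\tau\ge a/3$. So $\tilde u_t\in[a/3,a]$.

Let $\chi(u)=\mathbb E\tanh(\omega+u)$ for a standard Gaussian $\omega$. Then $\chi(0)=0$, and on $[0,1]$,

$$\chi'(u)\ge\operatorname{sech}^2(1)\,\mathbb P(-2\le\omega\le0)>1/6.$$

The variable $\omega_t$ is independent of $(Y,\tilde u_t,f_\pi(X))$. Also $\mathbb E\,\sigma(-Yf_\pi)\ge\mathbb E|r_\pi|\ge\|r_\pi\|^2$. Therefore

$$\langle g_t,r_\pi\rangle=\mathbb E\big[\chi(\tilde u_t)\,\sigma(-Yf_\pi(X))\big]\ge\frac a{18}\|r_\pi\|^2-o(1)\ge\beta\|r_\pi\|-\frac{\alpha\beta}2-o(1).$$

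The last step uses $a/18=\beta/(2\alpha)$. This proves (W). The case $t=1$ shows that $\operatorname{sign}(w_1\cdot Z_{v_1})=Y$ with probability $1-o(1)$. ∎

**Lemma A.2.** *For regular $\theta$ and large $M$, condition (R) holds. Part 3 of Theorem 4.1 holds as well.*

*Proof.* Fix a history of length $t-1$, and index the available slots by their declarations $c$. There are at most $N=|\Gamma|^T$ of them, and $N$ does not depend on $M$.

We first show that each gate is nearly constant under $P_\theta$. By (4), $\lambda_c=\Lambda_c(\nu_1,\dots,\nu_{t-1})$ for a deterministic function $\Lambda_c$ with values in $[0,1]$. The map $\psi$ is $1$-Lipschitz and $|e_s-c^t_s|\le2$. By induction on depth, $\Lambda_c$ is $K$-Lipschitz in the maximum norm, with $K=(3/\tau)^T$. Thus

$$|\lambda_c-\Lambda_c(0)|\le K\Big(\sum_{s<t}\nu_s^2\Big)^{1/2}\quad\text{for all }c,\qquad\mathbb E\sum_{s<t}\nu_s^2\le\frac{Tb^2}M.$$

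Apply the maximal inequality conditionally on $m$ examples, indexed by $i$. This gives

$$\mathbb E\max_c\Big|\frac1m\sum_i\rho_i\lambda_{c,i}\Big|\le\frac{1+K\sqrt{2\log(2N)\,Tb^2/M}}{\sqrt m}=\frac{1+o(1)}{\sqrt m}.\tag{6}$$

By contraction and Cauchy–Schwarz, the complexity in (R) is at most $\mathbb E\max_c|\frac1m\sum_i\rho_i\Pi Z_{c,i}|$. Absorb the labels into the signs, and write

$$\Pi(a\lambda_c\theta_c+b\xi_c)=a\lambda_c\theta_c+b\xi_c-\Delta_c,\qquad|\Delta_c|\le b(|\xi_c|-2)_+.$$

We have $\mathbb E(|\xi_c|-2)_+^2\le\mathbb E(|\xi_c|^2-1)^2\le2/M$. The three terms contribute as follows.

- The first contributes at most $(2a+o(1))/\sqrt m$, by (6).
- The second contributes $b\,\mathbb E\max_c|\xi_c|/\sqrt m\le b(2+N\sqrt{2/M})/\sqrt m$.
- The third contributes at most $Nb\sqrt{2/M}/\sqrt m$.

The total is at most $5b/\sqrt m\le\sqrt{d/m}$, which proves (R).

Now fix arbitrary inputs, and let $F_c=\max_w\frac1m\sum_i\rho_i[w\cdot\Pi z_{c,i}]_a$. Contraction gives $\mathbb EF_c\le4b/\sqrt m$. Changing one sign changes $F_c$ by at most $2a/m$. So the complexity on these inputs is at most

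$$\mathbb E\max_cF_c\le\frac{4b+a\sqrt{2T\log|\Gamma|}}{\sqrt m}.$$

Since $\log|\Gamma|=O(\log(ndT/\beta))$, part 3 follows. ∎

For the rest of the proof, draw all keys independently from the standard Gaussian. Fix a learner, and pad its network to depth $T$. From now on $v_t$, $w_t$, $c^t$ and $e_t$ refer to this network. A second index $i\in\{1,\dots,n\}$ denotes a training example, and $i=0$ denotes a fresh test example.

**Lemma A.3.** *With probability $1-o(1)$, the keys are regular and, for every $t\le T$,*

$$|\nu_{t,0}|\le\tau,\qquad\sum_{i=1}^n\nu_{t,i}^2\le2b^2,\qquad\Big|e_t-\frac{a^2}{b^2}\sum_{i=1}^n\lambda_{t,i}\nu_{t,i}\Big|\le\tau.\tag{7}$$

*Proof.* By Chebyshev's inequality, a given slot of depth $t$ violates regularity with probability $O(1/M_t)$. Its Gram matrix $G=(\xi_{v,i}\cdot\xi_{v,j})_{1\le i,j\le n}$ satisfies $\mathbb E\|G-I\|_F^2\le2n^2/M_t$.

Since $M_t=M|V_t|$, a union bound over all slots shows that, with probability $1-o(1)$, the keys are regular and every such $G$ has operator norm at most $2$. This gives the second inequality for all slots and weights at once. The first inequality holds with probability $1-o(1)$ because the test noise is independent of the network.

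For the third, condition on the training sample and the learner's random choices. This fixes the network. By (2), it also fixes every $\lambda_{v,i}$. As a function of the keys, the likelihood is proportional to

$$\prod_v\prod_{i=1}^n\exp\Big(-\frac{\|Y_iZ_{v,i}-a\lambda_{v,i}\theta_v\|_2^2}{2b^2}\Big),$$

where $\|\cdot\|_2$ is the ordinary Euclidean norm. So the posterior of $\theta_v$ is $N(\hat\theta_v,p_v^{-1}I)$, where

$$p_v=1+\frac{a^2}{b^2}\sum_i\lambda_{v,i}^2\le1+n,\qquad\hat\theta_v=\frac a{b^2p_v}\sum_i\lambda_{v,i}Y_iZ_{v,i}.$$

Substituting (3) gives

$$p_v(\theta_v-\hat\theta_v)=\theta_v-\frac ab\sum_i\lambda_{v,i}\xi_{v,i}.$$

This vector is conditionally $N(0,p_vI)$. Take $v=v_t$ and form the product with $aw_t$. The quantity inside the third absolute value in (7) is then a centered Gaussian with variance at most $a^2(1+n)/M=o(1)$. ∎

The next lemma is deterministic. It shows that each training example is used at most once.

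**Lemma A.4.** *If the keys are regular and (7) holds for all $t$, then $\big(\sum_tu_{t,0}^2\big)^{1/2}\le2a^2\sqrt n/b$.*

*Proof.* Call round $t$ *active* if $\lambda_{t,0}\ge\sqrt\tau$. Define

$$B_t=\{1\le i\le n:\ \lambda_{t,i}>0,\ |\nu_{t,i}|>7\sqrt\tau\}.$$

We claim that the sets $B_t$ of active rounds are pairwise disjoint. Let $s<t$ be active. Since $\lambda_{t,0}>0$, equation (4) gives

$$|\lambda_{s,0}(e_s-c^t_s)+\nu_{s,0}|<3\tau.$$

We have $|\nu_{s,0}|\le\tau$ and $\lambda_{s,0}\ge\sqrt\tau$, so $|e_s-c^t_s|\le4\sqrt\tau$.

Now let $i\in B_t$. Then $\lambda_{t,i}>0$, and (4) for example $i$ gives

$$|\nu_{s,i}|\le3\tau+|e_s-c^t_s|\le7\sqrt\tau.$$

Thus $i\notin B_s$, which proves the claim.

For an active round, split the sum in (7) into $B_t$ and its complement. Cauchy–Schwarz and $a\le b$ give

$$|u_{t,0}|\le|e_t|+\tau\le\frac{a^2}{b^2}\Big(b\sqrt{2|B_t|}+7n\sqrt\tau\Big)+2\tau\le\frac{a^2}b\sqrt{2|B_t|}+9n\sqrt\tau.$$

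For an inactive round, $|u_{t,0}|\le\sqrt\tau+\tau\le9n\sqrt\tau$. By disjointness and the triangle inequality,

$$\Big(\sum_tu_{t,0}^2\Big)^{1/2}\le\frac{a^2}b\sqrt{2n}+9n\sqrt{\tau T}=\frac{a^2}b\Big(\sqrt{2n}+\frac12\Big)\le\frac{2a^2\sqrt n}b.\qquad∎$$

### A.2 Main Argument

Lemmas A.1 and A.2 prove parts 1 and 3.

For part 2, condition on the keys, the training sample, the learner's random choices, and the test noises $\xi_{v,0}$. This fixes the classifier and the vector $\tilde u=(\tilde u_{t,0})_{t\le T}$. It also determines whether the event of Lemma A.3 occurs. The test label and the test variables $\omega_t$ keep their original independent laws.

By (5), the prediction is a function of $\omega+Y_0\tilde u$. It must therefore distinguish $N(\tilde u,I)$ from $N(-\tilde u,I)$ under equal priors. Every such test errs with probability at least

$$\mathbb P\big(N(0,1)\ge\|\tilde u\|_2\big)\ge\frac12-\frac{\|\tilde u\|_2}{\sqrt{2\pi}}.$$

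By Lemmas A.3 and A.4, for large $M$,

$$\mathbb P(\text{mistake, and }\theta\text{ is regular})\ge\frac12-\frac{2}{\sqrt{2\pi}}\cdot\frac{a^2\sqrt n}b-o(1)>\frac12-\frac{a^2\sqrt n}b.$$

Some regular $\theta$ thus has expected error at least the right side. Finally, $a^2/b=810(\beta/\alpha)^2/\sqrt d$. ∎

## B Proof of Proposition 4.2

Let $m=\lceil64d/\gamma^2\rceil$ and $\eta=2\gamma$. Condition on the first $t-1$ batches, and write $r=r_{f_{t-1}}$. The block $g_t$ maximizes

$$\hat L(g)=\frac1m\sum_ig(X_i)\,Y_i\,\sigma(-Y_if_{t-1}(X_i))$$

on the fresh batch, and $\mathbb E\hat L(g)=\langle g,r\rangle$ for each fixed $g$. Symmetrization, contraction and (R) give

$$\mathbb E\sup_g\big(\hat L(g)-\langle g,r\rangle\big)\le2\sqrt{d/m}\le\gamma/4.$$

Since $\mathbb E\hat L(g_t)\ge\sup_g\langle g,r\rangle$, condition (W) yields $\mathbb E\langle g_t,r\rangle\ge\beta\|r\|-5\gamma/4$.

Now sum the first inequality of (1) over the rounds, using $R(0)=\log2$ and $R\ge0$:

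$$\frac\beta{T_0}\sum_{t<T_0}\mathbb E\|r_{f_t}\|\le\frac{5\gamma}4+\frac\eta8+\frac{\log2}{\eta T_0}\le2\gamma.$$

The average of $\mathbb E\|r_{f_t}\|$ is at most $2\alpha$. The second inequality of (1) finishes the proof. ∎

## C Proof of Theorem 4.3

Set $\kappa=\gamma/(2J)$, so that $Q=4/\kappa^2$. Let $\delta=\alpha^2/(JQ)$ and $m_j=4^jm_0$, where $m_0=\lceil C_1d\log^3(d/\gamma)\rceil$ for a large absolute constant $C_1$.

### C.1 Intermediate Results

Given a network $\pi$ and $1\le j\le J$, build a set $N_j\subseteq\mathcal G(\pi)$ as follows. Draw $m_j$ fresh inputs, and divide $[-1,1]^{m_j}$ into cubes of side $2^{-j-1}$. For each cube that contains the value vector of some block, select one such block by a fixed rule. Then $|N_j|\le2^{(J+2)m_j}$. We put $N_0=\{0\}$.

**Lemma C.1.** *With probability at least $1-\delta$, every $g\in\mathcal G(\pi)$ is within distance $2^{-j}$ of $N_j$ in $L_2(P^X)$.*

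*Proof.* Apply Theorem E.1 to $\mathcal G(\pi)-\mathcal G(\pi)$. For large $C_1$, its additive term is at most $4^{-j}/2$. Two blocks in the same cube have empirical squared distance at most $4^{-j}/4$. Their squared population distance is therefore at most $4^{-j}$. ∎

A *move of level $j$* from $\pi$ builds $N_1,\dots,N_j$ from the next unused inputs, and picks $g\in N_j$ and $g'\in N_{j-1}$. It appends $(\eta_j,g)$ and then $(-\eta_j,g')$, where $\eta_j=\frac49\kappa4^j$. The second step is legal by nesting, and is omitted when $j=1$. The move is *good* if

$$\|g-g'\|\le3\cdot2^{-j},\qquad\langle g-g',r_\pi\rangle\ge\kappa.$$

**Lemma C.2.** *A good move of level $j$ lowers $R$ by at least $\frac29\kappa^24^j$. If $\|r_\pi\|>2\alpha$ and $N_1,\dots,N_J$ have the covering property of Lemma C.1, then a good move exists.*

*Proof.* By (1), the decrease is at least $\eta_j\kappa-\frac98\eta_j^24^{-j}=\frac29\kappa^24^j$.

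For the second claim, (W) provides a block $g^*$ with $\langle g^*,r_\pi\rangle\ge\gamma$. Choose $g^{(j)}\in N_j$ within $2^{-j}$ of $g^*$, with $g^{(0)}=0$. Since $\|r_\pi\|\le1$ and $2^{-J}\le\gamma/2$,

$$\sum_{j=1}^J\langle g^{(j)}-g^{(j-1)},r_\pi\rangle=\langle g^{(J)},r_\pi\rangle\ge\gamma/2=J\kappa.$$

Some term is at least $\kappa$, and its two blocks are within $3\cdot2^{-j}$ of each other. ∎

### C.2 Main Argument

Consider an ideal process that knows $P$ and reads an infinite stream of inputs. While $\|r_\pi\|>2\alpha$, it builds $N_1,N_2,\dots$ in order and makes a good move at the first level that offers one. It fails if no level up to $J$ does.

We have $R(0)=\log2$ and $R\ge0$. By Lemma C.2, the levels $j_1,j_2,\dots$ of its moves therefore satisfy

$$\sum_k4^{j_k}\le Q.\tag{8}$$

So it makes at most $Q/4$ moves, its depth stays at most $Q/2$, and it builds at most $JQ$ sets. Each set uses inputs that are independent of everything read earlier. By Lemmas C.1 and C.2, with probability at least $1-\alpha^2$ it stops at a network with $\|r_\pi\|\le2\alpha$.

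The learner forms the list $\mathcal L$ of all networks reachable by sequences of moves that satisfy (8), good or not. Every sequence reads the stream from its beginning and uses at most $2m_0Q$ inputs. This requires no knowledge of $P$, and $\mathcal L$ contains the output of the ideal process whenever that process succeeds.

There are at most $2^Q$ sequences of levels. Each allows at most $\prod_k2^{2(J+2)m_{j_k}}\le2^{2(J+2)m_0Q}$ choices of blocks. Hence $\log|\mathcal L|=O(Jm_0Q)$.

Finally, the learner draws $O(\alpha^{-4}Jm_0Q)$ further examples. It selects $\hat\pi\in\mathcal L$ minimizing the empirical mean of $(\mathbf 1_{Y=1}-\sigma(f_\pi(X)))^2$. This loss lies in $[0,1]$, and its expectation is $\|r_\pi\|^2$ plus a constant. By the maximal inequality, selection costs at most $\alpha^2$ in expectation. Thus

$$\mathbb E\|r_{\hat\pi}\|^2\le4\alpha^2+\alpha^2+\alpha^2.$$

By (1), the expected excess error is at most $2\sqrt6\,\alpha\le5\alpha$. The total sample size $O(\alpha^{-4}Jm_0Q)$ is as claimed. ∎

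## D Proof of Corollary 4.4

The upper bounds are Proposition 4.2 and Theorem 4.3.

Suppose $n\le c\,d(\alpha/\beta)^4$ for a small absolute constant $c$. Then Theorem 4.1 gives excess error greater than $1/4\ge5\alpha$. For such $n$ and $T=\lceil Q\rceil$, part 3 of that theorem asks only that $d\ge C'_\alpha\log^2(1/\beta)\log(d/\beta)$. This holds when $C_\alpha$ is large.

The remaining lower bound, for nested architectures, is standard. Let $A=\beta/(4\alpha)$ and $k=\lfloor d/A^2\rfloor$. Let $X$ be uniform on $k$ points with deterministic labels, and use the fixed class $\{\pm A\}^k$ in every round.

Its complexity on any $m$ points is at most $A\sqrt{k/m}\le\sqrt{d/m}$. Its best edge against $r$ is

$$A\,\mathbb E|r|\ge A\|r\|^2\ge\beta\|r\|-\alpha\beta.$$

For uniformly random labels and $n\le k/4$, every learner has expected error at least $3/8$. ∎

## E Some Useful Results

**Contraction** [15, Lemma 26.9]. If $\varphi_1,\dots,\varphi_m$ are $1$-Lipschitz and $\mathcal A\subseteq\mathbb R^m$, then

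$$\mathbb E\sup_{z\in\mathcal A}\sum_i\rho_i\varphi_i(z_i)\le\mathbb E\sup_{z\in\mathcal A}\sum_i\rho_iz_i.$$

**Maximal inequality** [11, Section 2.5 and Theorem 6.2]. Let $F_1,\dots,F_N$ be functions of the same independent random variables. Suppose that changing the $i$th variable changes each $F_c$ by at most $2s_i$. Then

$$\mathbb E\max_c(F_c-\mathbb EF_c)\le\Big(2\log N\sum_is_i^2\Big)^{1/2}.$$

**Theorem E.1** ([17, Theorem 1], for the loss $z\mapsto z^2$). *Let $\mathcal H$ be a symmetric class of functions into $[-2,2]$ whose Rademacher complexity on every $m$ points is at most $2\sqrt{d/m}$. There is an absolute constant $C_0$ such that, for $m\ge3$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\|h\|^2\le\frac2m\sum_{i=1}^mh(X_i)^2+C_0\,\frac{d\log^3m+\log(1/\delta)}m.$$
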